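\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pois}{\operatorname{Pois}}
\newcommand{\Gau}{\operatorname{Gau}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eqd}{\overset{d}{=}}

\begin{document}

\begin{frontmatter}

\title{A SHORT PROOF OF GEOMETRIC ERGODICITY FOR SPATIALLY CORRELATED SELF-EXCITING MODELS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Counts recorded over regions and time periods can depend both on a latent spatial field and on earlier counts. The spatially correlated self-exciting model of Clark and Dixon includes both effects, and its basic theoretical property is that it is geometrically ergodic, with a unique stationary distribution having two finite moments. The original proof uses irreducibility, a drift condition and a small set. We give an elementary proof that treats the model like a first order autoregression. Since independent Poisson variables add, the recursion for the intensity unrolls into a series of independent terms. The sum of the series is the stationary distribution, its moments are found term by term, and its tail bounds the distance to stationarity. The argument covers any number of locations, uses no convergence theorem for Markov chains, and gives the exact geometric rate.
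\end{abstract}

\end{frontmatter}

\section{Introduction}

Models for counts on a space-time lattice, such as monthly burglaries by census block group, are often assessed by comparing their stationary means and covariances with those of the data. For this comparison to make sense, the model must have one stationary distribution, that distribution must have second moments, and the process must approach it reasonably quickly. This paper concerns how simply these facts can be established.

In spatial statistics, dependence between counts is usually placed in a latent Gaussian field, as in \cite{aitchison1989,besag1991}. In time series it is often placed in the observations. The INGARCH(1,1) model of \cite{ferland2006}, for example, takes $Y_t$ to be conditionally Poisson with mean
\begin{equation}
\lambda_t=d+\eta Y_{t-1}+\kappa\lambda_{t-1}. \label{eq:ingarch}
\end{equation}
Clark and Dixon \cite{clark2021} joined the two approaches by replacing the constant $d$ with a log-Gaussian spatial field. Their Proposition 1 states that the resulting spatially correlated self-exciting (SCSE) process is geometrically ergodic when $\eta,\kappa\ge0$ and $\eta+\kappa<1$, and that its unique stationary distribution has two finite moments. Following the treatment of a perturbed form of \eqref{eq:ingarch} in \cite{fokianos2009}, they argue through irreducibility, aperiodicity, a quadratic drift condition and a small set, and then apply the geometric ergodic theorem of \cite{meyn2009}. The drift and small set steps are written for a single location.

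A second line of work uses contraction. Two copies of the process are coupled so that their expected distance shrinks, and a stationary distribution is obtained by a limiting argument such as the backward iteration of \cite{diaconis1999}. This was done for Poisson autoregressions in \cite{neumann2011,davis2016}, and with random covariates in \cite{debaly2021}. Contraction can be turned into a total variation bound by the one-shot coupling of \cite{roberts2002}, see also \cite{madras2010,sixta2022}. The shortest route to the SCSE result that we can assemble from this work has four parts: a contracting coupling, a construction of the stationary distribution, a second moment bound carried through the limit, and a final smoothing step.

A third line of work uses branching. Writing a stationary process as the sum of the descendants of past immigrants is classical, and appears in \cite{heathcote1965} for Galton--Watson processes, in \cite{hawkes1974} for self-exciting point processes, and in \cite{alosh1987,ferland2006,kirchner2016} for count time series. The same structure is used in \cite{lu2021} to compute INGARCH forecasts. Closest to our argument, \cite{friesen2020} splits the transition law of a continuous time affine process into independent parts, due to the initial state and to immigration, while proving convergence in Wasserstein distance.

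In this paper we apply the branching idea to the SCSE \emph{intensity}, regarding each whole log-Gaussian field as one immigrant. A single series of independent vectors then replaces the first three parts of the contraction route. Its first term is the log-Gaussian field itself, which supplies the smoothing in the manner of \cite{roberts2002,madras2010}. Neither idea is new. Our contribution is to show that together they give a self-contained proof of the result of \cite{clark2021} from the additivity of the Poisson distribution, the law of total variance and one derivative.

\section{General Model}\label{sec:model}

We consider $n$ fixed locations and index the coordinates of vectors by location. We write $\R_+^n=[0,\infty)^n$ and $|x|=\sum_i|x_i|$, and apply $\exp$ and $\log$ coordinatewise. For $x\in\R_+^n$, $\Pois(x)$ denotes a vector of independent Poisson variables with means $x_1,\dots,x_n$. The total variation distance is $\|\nu-\nu'\|=\sup_A|\nu(A)-\nu'(A)|$, and $\nu f=\int f\,d\nu$.

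The SCSE model for the vector of counts $Y_t$ and the vector of intensities $\lambda_t$ is
\begin{align}
& Y_t\mid \lambda_t,\ \text{past}\sim\Pois(\lambda_t), \label{eq:model}\\
& \lambda_t=W_t+\eta Y_{t-1}+\kappa\lambda_{t-1}, \nonumber\\
& W_t=\exp(U_t),\qquad U_t\sim\Gau(a,\Sigma), \nonumber
\end{align}
where $U_t$ is independent of everything before time $t$. Then $\lambda_t$ is a Markov chain on $\R_+^n$. We let $P^t(x,\cdot)$ be the law of $\lambda_t$ given $\lambda_0=x$, and write $W=\exp(U)$ for a generic copy of $W_t$.

In \cite{clark2021} the latent term is $U_t=X+\epsilon_t$, where $X$ is a conditional autoregressive field with law $\Gau(\alpha,\sigma^2(I-\zeta C)^{-1})$ and the $\epsilon_t$ are independent $\Gau(0,\sigma_\epsilon^2I)$ vectors. The field is treated in two ways there, and \eqref{eq:model} includes both.
\begin{itemize}
\item[(a)] In the definition of the model, $X$ is drawn once. We then condition on $X$, so that $a=X$ and $\Sigma=\sigma_\epsilon^2I$.
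\item[(b)] In the proof of ergodicity, the latent field is drawn independently at each time. Then $a=\alpha$ and $\Sigma=\sigma^2(I-\zeta C)^{-1}+\sigma_\epsilon^2I$.
\end{itemize}
The matrix $\Sigma$ is positive definite except in case (a) with $\sigma_\epsilon=0$, where the model reduces to \eqref{eq:ingarch} at each location. Section~\ref{sec:discussion} treats this boundary case and also removes the conditioning in (a).

\section{SCSE Model Properties}

The following is Proposition 1 of \cite{clark2021}, with an explicit bound added.

\begin{proposition}\label{prop:main}
Let $\eta,\kappa\ge0$ and $\rho=\eta+\kappa<1$, and put $\mu=E[W]/(1-\rho)$. The chain $\lambda_t$ has a unique stationary distribution $\pi$, and $\pi$ has finite first and second moments. If $\Sigma$ is positive definite, there is a finite $L$, depending only on $a$ and $\Sigma$, such that
\begin{equation}
\|P^t(x,\cdot)-\pi\|\le L\,(|x|+|\mu|)\,\rho^t\qquad\text{for all }x\in\R_+^n,\ t\ge1. \label{eq:main}
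\end{equation}
The same conclusions hold for the joint chain $(\lambda_t,Y_t)$ started from any $(x,y)$, with $|x|\rho^t$ replaced by $|\kappa x+\eta y|\rho^{t-1}$.
\end{proposition}

The full proof is in \ref{app:main}. To see the idea, suppose that $\eta=0$. The intensity is then an ordinary autoregression, and its stationary law is that of $\sum_{k\ge0}\kappa^kW_k$. When $\eta>0$, multiplication by $\kappa$ is replaced by the random operation
\begin{equation}
H(x)=\kappa x+\eta\Pois(x). \label{eq:H}
\end{equation}
This operation is still additive in distribution, and it multiplies means by $\rho$. The same unrolling therefore works, and $\pi$ is the law of the series $\sum_{k\ge0}H^k(W_k)$ with independent terms.

The drift method also yields convergence for test functions of quadratic growth, although this is not part of the statement in \cite{clark2021}. The series gives this too, and shows that the rate $\rho$ cannot be improved.

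\begin{proposition}\label{prop:weighted}
Under the conditions of Proposition~\ref{prop:main}, with $\Sigma$ positive definite, let $V(x)=(1+|x|)^2$. There are constants $K<\infty$ and $c>0$ such that, for all $x\in\R_+^n$ and $t\ge1$,
\begin{equation*}
\sup_{|f|\le V}|P^tf(x)-\pi f|\le KV(x)\rho^t
\qquad\text{and}\qquad
\|P^t(0,\cdot)-\pi\|\ge c\rho^t .
\end{equation*}
\end{proposition}

This supplement is proved in \ref{app:weighted} and is not used for Proposition~\ref{prop:main}.

\subsection{First Order Properties}

The $k$th term of the series has mean $\rho^kE[W]$. At stationarity, therefore,
\begin{equation}
E[Y_{t,i}]=E[\lambda_{t,i}]=\mu_i=\frac{\exp(a_i+\Sigma_{ii}/2)}{1-\rho}. \label{eq:mean}
\end{equation}

\subsection{Second Order Properties}

By Proposition~\ref{prop:main} the stationary covariance matrix $\Gamma$ of $\lambda_t$ is finite. Conditioning on $\lambda_{t-1}$ gives $\Gamma=\Cov(W)+\eta^2\diag(\mu)+\rho^2\Gamma$, so
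\begin{equation}
\Gamma=\frac{\Cov(W)+\eta^2\diag(\mu)}{1-\rho^2},\qquad \Cov(Y_t)=\Gamma+\diag(\mu). \label{eq:cov}
\end{equation}
Since $E[\lambda_{t+h}\mid\lambda_t]=\mu+\rho^h(\lambda_t-\mu)$, we also have $\Cov(\lambda_{t+h},\lambda_t)=\rho^h\Gamma$ for $h\ge0$. In case (b), \eqref{eq:cov} recovers the variance and spatial covariance found in \cite{clark2021}. In case (a) these formulas hold conditionally on $X$.

\section{Discussion}\label{sec:discussion}

When the spatial field is drawn once and $\sigma_\epsilon>0$, Proposition~\ref{prop:main} can be averaged over $X$. By \eqref{eq:L} below, $L$ is a constant multiple of $\max_i e^{-X_i}$, and by \eqref{eq:mean}, $|\mu|$ is a constant multiple of $\sum_ie^{X_i}$. Hence $E[L(|x|+|\mu|)]<\infty$, and the unconditional law of $(\lambda_t,Y_t)$ converges in total variation at rate $\rho^t$ to the mixture of the conditional stationary laws. This mixture has finite second moments because \eqref{eq:cov} and the square of \eqref{eq:mean} are integrable in $X$. Time averages of the stationary intensity, however, converge in mean square to $\mu$, which depends on $X$. Ergodicity in case (a) is thus necessarily a statement conditional on the field.

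Some condition on $\Sigma$ is needed for \eqref{eq:main}. If $\Sigma=0$ and $\eta=0<\kappa$, then $\lambda_t=\mu+\kappa^t(x-\mu)$, whose law stays at distance one from $\pi=\delta_\mu$ whenever $x\ne\mu$. The counts nevertheless converge geometrically for every $\Sigma$. Raising a Poisson mean by $r$ amounts to adding an independent variable that is nonzero with probability at most $r$, so the laws of $\Pois(u)$ and $\Pois(v)$ are within $|u-v|$ in total variation. By \eqref{eq:tail} below, the law of $Y_t$ is then within $(|x|+|\mu|)\rho^t$ of its stationary law.

The main limitation of the proof is that it needs the feedback to be linear. For nonlinear intensities $H$ is no longer additive, and the drift and contraction methods keep their advantage.

\section{Conclusion}

We have shown that the stationary SCSE intensity is a sum of independent contributions, one from each past latent field, whose means decay like $(\eta+\kappa)^k$. Existence, uniqueness, finite moments and geometric ergodicity all follow from this representation. The spatial structure plays no part in the rate. Indeed, the proof of Proposition~\ref{prop:main} applies to any independent and identically distributed nonnegative vectors $W_t$ with two finite moments and a continuously differentiable density on $\R^n$ whose gradient is integrable.

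\appendix

\section{Proof of Proposition 1}\label{app:main}

\emph{The series.} One step of the chain sends $x$ to $W+H(x)$, where $H$ is given by \eqref{eq:H} and every use of $H$ draws new Poisson variables. A countable sum of independent Poisson variables with summable means is Poisson, so
\begin{equation*}
H\Big(\sum_kx_k\Big)\eqd\sum_kH(x_k)
\end{equation*}
for any $x_k\in\R_+^n$ with finite sum. By conditioning, this also holds for random $x_k$. In distribution, then, one step acts on a sum of independent terms by applying $H$ to each term separately and adding a new independent $W$.

Take $Z_0,Z_1,\dots$ and $R_t$ independent, with $Z_k\eqd H^k(W)$ and $R_t\eqd H^t(x)$, and define
\begin{equation}
\Lambda_t=Z_0+\dots+Z_{t-1}+R_t,\qquad \Lambda=\sum_{k\ge0}Z_k. \label{eq:series}
\end{equation}
By induction on $t$, $\Lambda_t$ has law $P^t(x,\cdot)$. Since $E[H(z)]=\rho z$, we have $E[Z_k]=\rho^kE[W]$ and $E[R_t]=\rho^tx$. Hence $\Lambda$ has mean $\mu$, so it is finite almost surely, and
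\begin{equation}
E|\Lambda_t-\Lambda|\le E|R_t|+\sum_{k\ge t}E|Z_k|=(|x|+|\mu|)\rho^t. \label{eq:tail}
\end{equation}

\emph{Stationarity and uniqueness.} One step from $\Lambda$ turns each $Z_k$ into a copy of $Z_{k+1}$ and supplies a new $Z_0$, so the law $\pi$ of $\Lambda$ is stationary. For bounded continuous $f$, \eqref{eq:tail} gives $P^tf(x)\to\pi f$ for every $x$. If $\pi'$ is stationary, then $\pi'f=\pi'(P^tf)\to\pi f$ by dominated convergence, so $\pi'=\pi$.

\emph{Second moments.} Fix a location $i$ and let $v_k=\Var(Z_{k,i})$, so that $v_0=\Var(e^{U_i})<\infty$. The law of total variance gives $v_{k+1}=\rho^2v_k+\eta^2E[Z_{k,i}]$. Summing over $k<N$ yields $(1-\rho^2)\sum_{k\le N}v_k\le v_0+\eta^2\mu_i$ for every $N$. As the $Z_k$ are independent, the $i$th coordinate of $\Lambda$ has variance $\sum_kv_k<\infty$.

\emph{Geometric ergodicity.} Let $\Sigma$ be positive definite and let $g$ be the log-Gaussian density of $W$. On the open positive orthant,
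\begin{equation*}
\partial_ig(w)=-g(w)\,w_i^{-1}\big(1+[\Sigma^{-1}(\log w-a)]_i\big).
\end{equation*}
The Gaussian factor in $g$ makes $g$ and $\partial_ig$ tend to zero at the boundary, so $g$, extended by zero, is continuously differentiable on $\R^n$. Moreover
\begin{equation}
L:=\max_i\int|\partial_ig|=\max_iE\Big[e^{-U_i}\big|1+[\Sigma^{-1}(U-a)]_i\big|\Big]<\infty. \label{eq:L}
\end{equation}
Integrating the gradient along a segment gives, for any Borel set $A$ and any vectors $u$ and $v$,
\begin{equation*}
|\Pr(W+u\in A)-\Pr(W+v\in A)|\le\int|g(w-u)-g(w-v)|\,dw\le L|u-v|.
\end{equation*}
For $t\ge1$, both sums in \eqref{eq:series} begin with $Z_0\eqd W$, which is independent of all the other terms. Conditioning on those terms, we obtain
\begin{equation*}
|\Pr(\Lambda_t\in A)-\Pr(\Lambda\in A)|\le L\,E|\Lambda_t-\Lambda|,
\end{equation*}
and \eqref{eq:main} follows from \eqref{eq:tail}.

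\emph{The joint chain.} For $t\ge1$, the law of $(\lambda_t,Y_t)$ is obtained from that of $\lambda_t$ by drawing $Y_t\sim\Pois(\lambda_t)$. This operation does not increase total variation distance, and it matches the stationary laws of the two chains one to one. Second moments stay finite because $E[Y_{t,i}^2]=E[\lambda_{t,i}^2]+E[\lambda_{t,i}]$. From the initial state $(x,y)$ we have $\lambda_1=W_1+\kappa x+\eta y$, so the argument above applies with $R_t\eqd H^{t-1}(\kappa x+\eta y)$. \qed

\section{Proof of Proposition 2}\label{app:weighted}

If $\rho=0$, then $P^t(x,\cdot)=\pi$ for $t\ge1$ and there is nothing to prove, so let $\rho>0$. We keep the notation of \eqref{eq:series}. The variances $q_t=\Var|R_t|$ satisfy $q_0=0$ and $q_{t+1}=\rho^2q_t+\eta^2\rho^t|x|$. Since $\eta^2\le\rho$, induction gives $q_t\le\rho^t|x|/(1-\rho)$, and therefore
\begin{equation}
E\big[|R_t|+|R_t|^2\big]\le\frac{\rho^tV(x)}{1-\rho}. \label{eq:R2}
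\end{equation}

For the upper bound, let $f$ be measurable with $|f|\le V$ and put $h(z)=E[f(W+z)]$. The formula for $\partial_ig$ shows that $L'=\max_i\int V|\partial_ig|$ is finite. Let $z,r\in\R_+^n$. Because $V(u+v)\le V(u)V(v)$, integrating the gradient of $g$ as before bounds $|h(z+r)-h(z)|$ by $L'|r|V(z)V(r)$, while the triangle inequality bounds it by $2E[V(W)]V(z)V(r)$. Using the first bound when $|r|\le1$ and the second otherwise,
\begin{equation*}
|h(z+r)-h(z)|\le K_1V(z)\big(|r|+|r|^2\big),
\end{equation*}
where $K_1$ does not depend on $f$. Now take $r=R_t$ and $z=Z_1+\dots+Z_{t-1}$. These are independent and $E[V(z)]\le\pi V<\infty$, so \eqref{eq:R2} gives
\begin{equation*}
|P^tf(x)-P^tf(0)|\le K_2V(x)\rho^t,\qquad K_2=\frac{K_1\,\pi V}{1-\rho}.
\end{equation*}
Integrating over $x$ with respect to $\pi$ gives $|\pi f-P^tf(0)|\le K_2(\pi V)\rho^t$. The upper bound follows with $K=K_2(1+\pi V)$.

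For the lower bound, take $f(x)=e^{-|x|}$. Jensen's inequality gives $P^tf(0)\ge e^{-|\mu|}$. By independence in \eqref{eq:series}, the inequality $1-e^{-s}\ge s/(1+s)$ for $s\ge0$, the Cauchy--Schwarz inequality and \eqref{eq:R2}, we have for $x\ne0$
\begin{align*}
P^tf(0)-P^tf(x)&=P^tf(0)\,E\big[1-e^{-|R_t|}\big]\\
&\ge e^{-|\mu|}\frac{(E|R_t|)^2}{E[|R_t|+|R_t|^2]}
\ge e^{-|\mu|}(1-\rho)\frac{|x|^2}{V(x)}\,\rho^t.
\end{align*}
Integrating with respect to $\pi$, which has no mass at zero, gives $P^tf(0)-\pi f\ge c\rho^t$ with $c>0$. Since $0\le f\le1$, the left side is at most $\|P^t(0,\cdot)-\pi\|$. \qed

\end{document}
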